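\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\tr}{^{\mathsf{T}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cT}{\mathcal{T}}

\title{Global Guarantees for Diversity-Aware Retrieval\\ via Graduated Diagonal Loading}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lu and Sidiropoulos select $k$ relevant and diverse passages from $n$ unit embeddings in $\R^d$ by local ascent on a diagonally loaded quadratic relaxation. Its local maximizers can lose order $k$ in objective value, even when $d=2$. We prove that raising the loading geometrically from a small value gives a global guarantee. Any sequence of warm-started local maximizers that begins at the unloaded optimum ends at a binary solution with additive loss $O(\delta_0+\dots+\delta_{k-1})$. Here $\delta_j$ is the squared worst-case error of the best $j$-dimensional approximation of the embeddings. For corpora with $\delta_j\le j^{-\alpha}$ and $\alpha\le1$, this order is optimal in polynomial time unless $\mathrm{P}=\mathrm{NP}$. If the query carries Gaussian noise of constant length and the trade-off parameter is fixed in $(0,1)$, an extreme starting optimum gives expected loss $O(\sqrt{d\log n})$ for every corpus and every $k$. No polynomial-time algorithm achieves $o(\sqrt d)$ in this setting unless $\mathrm{NP}=\mathrm{RP}$. A randomized algorithm attains both upper bounds, up to a prescribed additive error, in $\widetilde O(nd+d^4)$ operations for all $k$.
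\end{abstract}

\section{Introduction}

In retrieval-augmented generation, a language model answers a query from a small set of retrieved passages. The $k$ passages closest to the query often repeat one another, so retrieval systems trade some relevance for diversity. The usual tools are maximal marginal relevance \citep{carbonell} and greedy inference in determinantal point processes \citep{chen}. Their standard implementations scan the corpus once per selected passage.

\citet{lu} formulate the task as a cardinality-constrained binary quadratic program (CCBQP). Following work on densest subgraphs \citep{lsk}, they add a diagonal loading $\lambda\|x\|^2$ and relax the binary constraint. For $\lambda\ge2$ the relaxation is tight, and its local maximizers are binary if no two embeddings are antipodal. They also prove that Frank--Wolfe terminates once it comes close enough to a local maximizer. Their analysis leaves two questions open: how far the returned set is from the best set, and whether a provably good set can be found at a cost that does not grow with $k$.

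Max-sum diversification gives a partial answer. Cosine distance is of negative type, so the algorithms of \citet{cez16,cez17} apply. Their local search guarantees relative error $O(1/k)$ with $O(nk^2\log k)$ distance evaluations. The CCBQP objective has scale $k^2$, so this is an additive loss of order $k$. That guarantee does not improve when the embeddings concentrate near a few directions, and it treats the query as adversarial.

In this paper, we show that diagonal loading itself gives a guarantee that adapts to both the corpus and the query, provided that the loading is raised gradually. The argument rests on one observation. Raising $\lambda$ costs objective value in proportion to how fractional the current point is. A local maximizer can be very fractional only if its fractional passages point in many independent directions, each of strength at least $\lambda$. The total cost is therefore controlled by how well the corpus can be compressed.

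We prove the following results.

\noindent$\bullet$ \textbf{Global Guarantee.} Every geometric loading path ends at a binary point with loss $O(\sum_{j<k}\delta_j)$, plus a term that vanishes with the first loading. The $\delta_j$ are the squared Kolmogorov widths of the corpus. The bound holds whichever local maximizers are visited (Theorem~\ref{thm:main}).

\noindent$\bullet$ \textbf{Perturbed Queries.} Fix the trade-off parameter in $(0,1)$ and add Gaussian noise of length about $\rho$ to the query. Starting from an extreme optimum of the unloaded relaxation, the expected loss is $O(\rho^{-1}\sqrt{d\log n})$ for every corpus and every $k$ (Theorem~\ref{thm:smooth}).

\noindent$\bullet$ \textbf{Scalability.} Both bounds can be attained in expectation, up to an additive $\varepsilon$, with $\widetilde O(nd+d^4)$ arithmetic operations (Theorem~\ref{thm:time}).

\noindent$\bullet$ \textbf{Optimality.} Unless $\mathrm P=\mathrm{NP}$, the width sum is optimal up to a constant factor for every efficiently computable profile of widths, apart from its first $k^\beta$ terms for any fixed $\beta>0$ (Theorem~\ref{thm:hard}). This determines the approximability of the problem under power-law decay (Corollary~\ref{cor:power}). The factor $\sqrt d$ is necessary unless $\mathrm{NP}=\mathrm{RP}$ (Theorem~\ref{thm:smoothhard}).

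\section{Problem Formulation}

The rows $e_1,\dots,e_n$ of $E\in\R^{n\times d}$ are unit passage embeddings, and $q\in\R^d$ is the query embedding. The query is a unit vector unless it is perturbed as in \eqref{eq:noise} below. Let $2\le k<n$ and $\theta\in[0,1)$. The program of \citet{lu} is
\[
\max_{x\in\{0,1\}^n}\ \theta(k-1)(Eq)\tr x+(1-\theta)\,x\tr(I-EE\tr)x\qquad\text{s.t.}\quad\one\tr x=k .
\]
After dividing by $1-\theta$ and dropping a constant, the objective becomes
\begin{equation}\label{eq:F}
F(x)=w\tr x-\|E\tr x\|^2,\qquad w=2\tau Eq,\qquad \tau=\frac{\theta(k-1)}{2(1-\theta)} .
\end{equation}
Let $P=\{x\in[0,1]^n:\one\tr x=k\}$. Write $\OPT$ for the maximum of $F$ over the binary points of $P$, and $F^*\ge\OPT$ for its maximum over $P$. The \emph{loss} of a binary point $x\in P$ is $\OPT-F(x)$. Multiplying by $1-\theta$ gives the loss in the original units.

Define the \emph{fractionality} of $x\in P$ and the loaded objective by
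\[
u(x)=\sum_ix_i(1-x_i)=k-\|x\|^2,\qquad F_\lambda(x)=F(x)-\lambda u(x).
\]
Maximizing $F_\lambda$ over $P$ is the relaxation of \citet{lu}, with the same $\lambda$. It is concave at $\lambda=0$ and tight for $\lambda\ge2$. Tightness does not exclude poor local maximizers, even on very simple corpora.

\begin{proposition}\label{prop:fixed}
Fix $\theta\in(0,1)$. For all large $k$ there is an instance with $d=2$ on which $F_\lambda$, for every $\lambda\ge2$, has a binary strict local maximizer with loss at least $2k$.
\end{proposition}

\begin{proof}
Let $q=(1,0)$ and $t=1/(2\tau)$. Take $k$ copies of each of $e^\pm=(\pm t,\sqrt{1-t^2})$, and let $x$ select the copies of $e^-$. At $x$, the partial derivative of $F_\lambda$ for an unselected passage minus that for a selected passage is
\[
4\tau t+4kt^2-2\lambda=2+k/\tau^2-2\lambda .
\]
This is negative for large $k$, so $x$ is a strict local maximizer. Selecting the copies of $e^+$ instead gains $4\tau tk=2k$.
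\end{proof}

\citet{lu} show that, for $\lambda\ge2$, the set of local maximizers only grows with $\lambda$. This suggests starting from the concave problem and approaching the tight regime from below.

\begin{definition}[Loading Path]
A \emph{loading path with ratio $a>1$} consists of loadings $0=\lambda_0<\lambda_1<\dots<\lambda_T$ and points $x^0,\dots,x^T\in P$ such that:
\begin{enumerate}
\item $\lambda_{t+1}\le a\lambda_t$ for $1\le t<T$, and $\lambda_T>2$;
\item $x^0$ maximizes the concave function $F$ over $P$;
\item for $t\ge1$, $x^t$ is a local maximizer of $F_{\lambda_t}$ over $P$ with $F_{\lambda_t}(x^t)\ge F_{\lambda_t}(x^{t-1})$.
\end{enumerate}
\end{definition}

Consecutive points need not be close, and binary coordinates may become fractional again. We measure the corpus by its squared Kolmogorov widths and their partial sums,
\begin{equation}\label{eq:widths}
\delta_j=\min_{\substack{L\text{ affine}\\ \dim L\le j}}\ \max_i\ \operatorname{dist}(e_i,L)^2,
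\qquad W(s)=\int_0^s\delta_{\lfloor r\rfloor}\,dr .
\end{equation}
Thus $1\ge\delta_0\ge\delta_1\ge\cdots$, and $\delta_j=0$ for $j\ge d$. The function $W$ is concave and nondecreasing, with $W(k)=\sum_{j<k}\delta_j$ and $W(s)\le\min\{s,d\}$.

\begin{theorem}[Global Guarantee]\label{thm:main}
For every corpus and every $w\in\R^n$, every loading path with ratio $a$ ends at a binary point, and
\[
\OPT-F(x^T)\ \le\ F^*-F(x^T)\ \le\ 4a\,W\bigl(u(x^0)\bigr)+\lambda_1k\ \le\ 4a\sum_{j<k}\delta_j+\lambda_1k .
\]
The same holds when $P$ is the base polytope of any matroid of rank $k$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

For example, doubling the loading from $\lambda_1=\varepsilon/k$ takes $O(\log(k/\varepsilon))$ stages and loses at most $8W(k)+\varepsilon$. This schedule needs no knowledge of the widths. On the instance of Proposition~\ref{prop:fixed}, $W(k)=O(k^{-2})$. The matroid version covers quotas, such as a limit on the number of passages taken from one source.

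The bound also improves when the starting point is nearly binary. We next show that a small random change in the query limits the fractionality of that point, whatever the corpus. In the manner of smoothed analysis \citep{spielman}, an adversary chooses the corpus and a unit vector $q_0$, and the query is
\begin{equation}\label{eq:noise}
q=q_0+\frac{\rho}{\sqrt d}\,g,\qquad g\sim N(0,I_d),\qquad \rho\in(0,1].
\end{equation}
The noise has length about $\rho$. We do not renormalize $q$. By \eqref{eq:F}, its length can be absorbed into $\theta$.

\begin{theorem}[Perturbed Queries]\label{thm:smooth}
Let $\theta\in(0,1)$, let $q$ be drawn from \eqref{eq:noise}, and put
\[
D=\frac{6(1-\theta)}{\theta\rho}\sqrt{d\ln(n/k)} .
\]
If $x^0$ is an extreme point of the set of maximizers of $F$ over $P$, then $\Ex\,u(x^0)\le D/2$. Consequently, for fixed $a$ and $\lambda_1$, every loading path that starts at $x^0$ satisfies
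\[
\Ex\,[\OPT-F(x^T)]\ \le\ 4a\,W(D/2)+\lambda_1k\ \le\ 2aD+\lambda_1k .
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:smooth}.
\end{proof}

The quantity $D$ does not grow with $k$. This is due to the factor $k-1$ that \citet{lu} use to put relevance and diversity on the same scale. That factor amplifies the query noise at the same rate as the set of feasible embedding sums grows.

\section{Optimization Algorithm}

The proof of Theorem~\ref{thm:main} uses only one property of a local maximizer: the loaded objective is concave on the face of $P$ that contains it. Algorithm~\ref{alg} works with this property directly. It raises $\lambda$ until the objective becomes linear along some direction in the current face, and then follows that direction to the boundary.

\begin{algorithm}[ht]
\caption{Graduated Diagonal Loading}\label{alg}
\DontPrintSemicolon
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
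\Input{Embeddings $E$, linear term $w$, and a near-maximizer $x$ of $F$ over $P$.}
\Output{A binary point of $P$.}
\While{$x$ is not binary}{
$J\leftarrow\{i:0<x_i<1\}$\;
$v\leftarrow\arg\min\{\|E\tr v\|:\ \|v\|=1,\ \one\tr v=0,\ \operatorname{supp}v\subseteq J\}$\tcp*{Eigenvector}
$\lambda\leftarrow\|E\tr v\|^2$\tcp*{Raise the loading}
$x\leftarrow$ the endpoint of $(x+\R v)\cap P$ with the larger value of $F_\lambda$\;
}
\Return $x$
\end{algorithm}

\textbf{Progress per Iteration.} Each iteration makes at least one more coordinate binary. Since $J$ shrinks, $\lambda$ never decreases. Since $F_\lambda$ is linear along $v$, Line~5 does not decrease it.

\textbf{Initialization.} The concave problem depends on $x$ through only $d+2$ linear forms. It can therefore be approximated by a linear program with box constraints and $\widetilde O(d)$ equations, which is solvable in $\widetilde O(nd+d^{2.5})$ time \citep{brand}. A batched elimination then leaves $O(d)$ fractional coordinates without changing $F$.

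\textbf{Complexity.} After this initialization, Algorithm~\ref{alg} solves $O(d)$ eigenvector problems of size $O(d)$. Here and below, $\widetilde O$ hides factors polylogarithmic in $n$, $d$, $1/\varepsilon$, $2+\tau$ and $2+\|q\|$.

\begin{theorem}[Running Time Independent of $k$]\label{thm:time}
For every $\varepsilon\in(0,1)$, a randomized algorithm using $\widetilde O(nd+d^4)$ arithmetic operations returns a binary $x\in P$ with
\[
\Ex\,[F^*-F(x)]\le4W(k)+\varepsilon
\]
for every unit query. If $\theta\in(0,1)$ and the query is drawn from \eqref{eq:noise}, the same algorithm satisfies $\Ex\,[F^*-F(x)]\le4W(\min\{k,D+1\})+\varepsilon$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:time}.
\end{proof}

\section{Optimality}

We examine the guarantees through three questions. In the complexity statements, $\theta$ is a fixed rational number.

\noindent$\bullet$ \textbf{Q1 (Widths):} Can an efficient algorithm do better on corpora with given widths?

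\noindent$\bullet$ \textbf{Q2 (Perturbed Queries):} Is the factor $\sqrt d$ necessary?

\noindent$\bullet$ \textbf{Q3 (Individual Corpora):} How does the loss compare with the integrality gap of the corpus at hand?

\subsection{Hardness of Approximation}

\textbf{Q1: Widths.} A \emph{profile} assigns to each $k$ rational numbers $1\ge\omega_1\ge\dots\ge\omega_k\ge0$, computable in time polynomial in $k$. An instance \emph{obeys} the profile if $\delta_j\le\omega_j$ for $1\le j\le k$. On such an instance, $W(k)\le1+\sum_{1\le j<k}\omega_j$.

\begin{theorem}[Hardness for Every Profile]\label{thm:hard}
There is an absolute constant $\gamma>0$ with the following property. Fix $\theta\in[0,1)$, $\beta\in(0,1)$, and a profile for which
\[
S_k=\sum_{k^\beta\le j<k}\omega_j
\]
is positive for all large $k$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm has loss at most $\gamma S_k$ on all instances that obey the profile. This holds even if all passages are equally relevant and all their cosine similarities are positive.
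\end{theorem}

\begin{proof}
See Appendix~\ref{app:hard}.
\end{proof}

The upper and lower bounds have the same order whenever the first $k^\beta$ terms do not dominate. Under power-law decay, the behavior changes at exponent one.

\begin{corollary}[Power Laws]\label{cor:power}
Fix a rational $\alpha\ge0$, and consider corpora with $\delta_j\le j^{-\alpha}$ for all $j\ge1$. Unless $\mathrm P=\mathrm{NP}$, the best loss that can be guaranteed in polynomial time is $\Theta(k^{1-\alpha})$ for $\alpha<1$ and $\Theta(\log k)$ for $\alpha=1$. Graduated loading attains both orders. For $\alpha>1$, every constant loss $\varepsilon>0$ can be guaranteed in polynomial time.
\end{corollary}

\begin{proof}
See Appendix~\ref{app:power}.
\end{proof}

\textbf{Q2: Perturbed Queries.} We assume that an algorithm reads the perturbed query to polynomially many bits.

\begin{theorem}\label{thm:smoothhard}
Fix $\theta\in(0,1)$ and a rational $\rho\in(0,1]$. There is $c>0$ such that, unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm has expected loss at most $c\sqrt d$ under \eqref{eq:noise} for all $E$, $k$ and $q_0$.
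\end{theorem}

\begin{proof}
See Appendix~\ref{app:smoothhard}.
\end{proof}

\subsection{Comparison with the Integrality Gap}

\textbf{Q3: Individual Corpora.} For fixed $E$ and $k$, let
\[
\Gamma=\sup_{w\in\R^n}\,(F^*-\OPT)
\]
be the largest integrality gap of the concave relaxation over all relevance vectors. No method, however slow, can guarantee $F^*-F(x)<\Gamma$ by a fixed margin for all $w$. Graduated loading is within a logarithmic factor of this limit on each corpus.

\begin{theorem}\label{thm:instance}
If $n\ge2k$, then for every $w\in\R^n$, every loading path with ratio $a$ satisfies
\[
F^*-F(x^T)\le2a(1+\ln k)\,\Gamma+\lambda_1k .
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:instance}.
\end{proof}

\section{Discussion}

\textbf{Related Work.} Deforming an easy objective into a hard one is the graduated non-convexity heuristic of \citet{blake}. Its convex--concave form is widely used in graph matching \citep{zaslavskiy}. Guarantees for graduated optimization, such as those of \citet{hazan}, assume that the optimum of each stage lies in a well-behaved region of the next. Theorem~\ref{thm:main} needs no such assumption and allows the path to leave the global optimum.

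The closest techniques come from discrepancy theory. A loss of $O(d)$ already follows from classical rounding by linear dependence \citep{barany}. \citet{larsen} constructs colorings by moving along directions with small singular values. Algorithm~\ref{alg} combines this idea with the endpoint choice of pipage rounding \citep{ageev}. The quantity $\Gamma$ is a version of squared hereditary $\ell_2$ discrepancy \citep{lsv}, and Theorem~\ref{thm:instance} shows that arbitrary loading paths have the kind of guarantee that \citet{bansal} and \citet{larsen} obtain with purpose-built algorithms. Links between discrepancy and low-dimensional approximation appear in \citet{ntz} and \citet{carrell}. Our reduction is a weighted direct sum of gap instances similar to those of \citet{cnn}.

The proof of Theorem~\ref{thm:smooth} is a finite-difference form of a fact from statistics. Under Gaussian noise, the degrees of freedom of a projection onto a polyhedron equal the expected dimension of the active face \citep{stein,tibshirani}.

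\textbf{Limitations.} First, our results are theoretical and additive. For a corpus with flat widths and $k$ of order at most $\sqrt d$, they give a loss of order $k$, as local search does. The multiplicative bound of \citet{cez17} can be better when a few outliers determine the widths.

Second, we do not prove that Frank--Wolfe reaches a local maximizer at each stage. Theorem~\ref{thm:time} uses an interior-point method and eigenvector steps instead. Its running time is near-linear when $n\ge d^3$, and we make no claim about practical speed.

Third, Theorem~\ref{thm:smoothhard} uses instances with $k$ of order $\sqrt d$. We do not know whether perturbed instances become easier when $k$ is much larger.

\section{Conclusion}

Raising the diagonal loading gradually turns a locally convergent method for diversity-aware retrieval into one with a global guarantee. Its loss is bounded in terms of the sum of the first $k$ squared widths of the corpus. For power laws with exponent at most one, this order is optimal unless $\mathrm P=\mathrm{NP}$. For a fixed trade-off parameter and Gaussian query noise of constant length, the expected loss is $O(\sqrt{d\log n})$ on every corpus. Both guarantees are available at a cost that does not grow with $k$, apart from logarithmic factors.

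\begin{thebibliography}{99}
\small
\bibitem[Ageev and Sviridenko(2004)]{ageev} A. Ageev and M. Sviridenko. Pipage rounding: A new method of constructing algorithms with proven performance guarantee. \emph{J. Comb. Optim.}, 8, 2004.
\bibitem[Bansal(2010)]{bansal} N. Bansal. Constructive algorithms for discrepancy minimization. In \emph{FOCS}, 2010.
\bibitem[B\'ar\'any and Grinberg(1981)]{barany} I. B\'ar\'any and V. Grinberg. On some combinatorial questions in finite-dimensional spaces. \emph{Linear Algebra Appl.}, 41, 1981.
\bibitem[Blake and Zisserman(1987)]{blake} A. Blake and A. Zisserman. \emph{Visual Reconstruction}. MIT Press, 1987.
\bibitem[van den Brand et al.(2021)]{brand} J. van den Brand, Y. T. Lee, Y. P. Liu, T. Saranurak, A. Sidford, Z. Song, and D. Wang. Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances. In \emph{STOC}, 2021.
\bibitem[Carbonell and Goldstein(1998)]{carbonell} J. Carbonell and J. Goldstein. The use of MMR, diversity-based reranking for reordering documents and producing summaries. In \emph{SIGIR}, 1998.
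\bibitem[Carrell et al.(2025)]{carrell} A. M. Carrell, A. Gong, A. Shetty, R. Dwivedi, and L. Mackey. Low-rank thinning. In \emph{ICML}, 2025.
\bibitem[Cevallos et al.(2016)]{cez16} A. Cevallos, F. Eisenbrand, and R. Zenklusen. Max-sum diversity via convex programming. In \emph{SoCG}, 2016. arXiv:1511.07077.
\bibitem[Cevallos et al.(2017)]{cez17} A. Cevallos, F. Eisenbrand, and R. Zenklusen. Local search for max-sum diversification. In \emph{SODA}, 2017. arXiv:1607.04557.
\bibitem[Charikar et al.(2011)]{cnn} M. Charikar, A. Newman, and A. Nikolov. Tight hardness results for minimizing discrepancy. In \emph{SODA}, 2011.
\bibitem[Chen et al.(2018)]{chen} L. Chen, G. Zhang, and H. Zhou. Fast greedy MAP inference for determinantal point process to improve recommendation diversity. In \emph{NeurIPS}, 2018.
\bibitem[Feige(1998)]{feige} U. Feige. A threshold of $\ln n$ for approximating set cover. \emph{J. ACM}, 45, 1998.
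\bibitem[Gelfand et al.(1987)]{ggms} I. Gelfand, M. Goresky, R. MacPherson, and V. Serganova. Combinatorial geometries, convex polyhedra, and Schubert cells. \emph{Adv. Math.}, 63, 1987.
\bibitem[Hazan et al.(2016)]{hazan} E. Hazan, K. Y. Levy, and S. Shalev-Shwartz. On graduated optimization for stochastic non-convex problems. In \emph{ICML}, 2016.
\bibitem[Kozlov et al.(1980)]{kozlov} M. Kozlov, S. Tarasov, and L. Khachiyan. The polynomial solvability of convex quadratic programming. \emph{USSR Comput. Math. Math. Phys.}, 20, 1980.
\bibitem[Larsen(2019)]{larsen} K. G. Larsen. Constructive discrepancy minimization with hereditary L2 guarantees. In \emph{STACS}, 2019.
\bibitem[Lov\'asz et al.(1986)]{lsv} L. Lov\'asz, J. Spencer, and K. Vesztergombi. Discrepancy of set-systems and matrices. \emph{European J. Combin.}, 7, 1986.
\bibitem[Lu and Sidiropoulos(2026)]{lu} Q. Lu and N. D. Sidiropoulos. Principled and scalable diversity-aware retrieval via cardinality-constrained binary quadratic programming. arXiv:2604.02554, 2026.
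\bibitem[Lu et al.(2024)]{lsk} Q. Lu, N. D. Sidiropoulos, and A. Konar. On densest $k$-subgraph mining and diagonal loading: Optimization landscape and finite-step exact convergence analysis. arXiv:2410.07388, 2024.
\bibitem[Maalouf et al.(2019)]{maalouf} A. Maalouf, I. Jubran, and D. Feldman. Fast and accurate least-mean-squares solvers. In \emph{NeurIPS}, 2019.
\bibitem[Nikolov et al.(2013)]{ntz} A. Nikolov, K. Talwar, and L. Zhang. The geometry of differential privacy: The sparse and approximate cases. In \emph{STOC}, 2013.
\bibitem[Spielman and Teng(2004)]{spielman} D. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. \emph{J. ACM}, 51, 2004.
\bibitem[Stein(1981)]{stein} C. Stein. Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.}, 9, 1981.
\bibitem[Tibshirani and Taylor(2012)]{tibshirani} R. J. Tibshirani and J. Taylor. Degrees of freedom in lasso problems. \emph{Ann. Statist.}, 40, 2012.
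\bibitem[Yarotsky(2017)]{yarotsky} D. Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks}, 94, 2017.
\bibitem[Zaslavskiy et al.(2009)]{zaslavskiy} M. Zaslavskiy, F. Bach, and J.-P. Vert. A path following algorithm for the graph matching problem. \emph{IEEE TPAMI}, 31, 2009.
\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

In this appendix, $P$ is the base polytope of any matroid of rank $k$. Its vertices are its binary points, and each edge is parallel to a difference of two coordinate vectors \citep{ggms}. For $x\in P$, let $\cT(x)$ be the linear space parallel to the smallest face containing $x$. Under the cardinality constraint alone, $\cT(x)$ consists of the zero-sum vectors supported on the fractional coordinates of $x$. Define
\[
\kappa(x)=\min\{\|E\tr v\|^2:\ v\in\cT(x),\ \|v\|=1\},
\]
with $\kappa(x)=\infty$ if $x$ is binary.

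\begin{lemma}\label{lem:face}
If $x\in P$ is not binary, then
\begin{enumerate}
\item[(i)] $\dim\cT(x)\ge2u(x)$;
\item[(ii)] $\kappa(x)\le2$;
\item[(iii)] $\kappa(x)\le4\delta_{\lfloor s\rfloor}$ for every $s\in[0,u(x)]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $p=\dim\cT(x)\ge1$. The space $\cT(x)$ has a basis of $p$ edge directions, so it is supported on a set $J$ of at most $2p$ coordinates. Every other coordinate is constant on the face and hence binary. Thus $u(x)\le|J|/4\le p/2$, which is (i). A single edge direction gives $\kappa(x)\le\|e_i-e_{i'}\|^2/2\le2$ for some $i,i'$, which is (ii).

For (iii), let $j=\lfloor s\rfloor\le p/2$. By \eqref{eq:widths}, we can write $e_i=o+h_i+r_i$, where $o$ is a fixed vector, the $h_i$ lie in a linear space of dimension at most $j$, and $\|r_i\|^2\le\delta_j$. Choose orthonormal vectors $v^1,\dots,v^{p-j}\in\cT(x)$ with $\sum_iv^l_ih_i=0$ for every $l$. Each has coordinate sum zero, so $E\tr v^l=\sum_{i\in J}v^l_ir_i$. Bessel's inequality gives
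\[
(p-j)\,\kappa(x)\le\sum_l\Bigl\|\sum_{i\in J}v^l_ir_i\Bigr\|^2\le\sum_{i\in J}\|r_i\|^2\le2p\,\delta_j .
\]
Since $p-j\ge p/2$, this proves (iii).
\end{proof}

\begin{lemma}\label{lem:area}
Let $0=\lambda_0\le\dots\le\lambda_T$ and $x^0,\dots,x^T\in P$. Suppose that $x^T$ is binary and that $F_{\lambda_t}(x^t)\ge F_{\lambda_t}(x^{t-1})$ for $t\ge1$. Let $\varphi:[0,k)\to[0,\infty)$ be a step function such that $\lambda_{t+1}\le\varphi(s)$ whenever $u(x^t)>s$. Then
\[
F(x^0)-F(x^T)\le\int_0^k\varphi(s)\,ds .
\]
\end{lemma}

\begin{proof}
The hypothesis gives $F_{\lambda_{t+1}}(x^{t+1})\ge F_{\lambda_t}(x^t)-(\lambda_{t+1}-\lambda_t)u(x^t)$. Summing, for every $t\le T$,
\begin{equation}\label{eq:tele}
F(x^0)-F(x^t)+\lambda_tu(x^t)\le\sum_{r<t}(\lambda_{r+1}-\lambda_r)\,u(x^r).
\end{equation}
At $t=T$ the left side is $F(x^0)-F(x^T)$. Since $0\le u\le k$, the right side equals
\[
\int_0^k\ \sum_{r<T:\ u(x^r)>s}(\lambda_{r+1}-\lambda_r)\,ds .
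\]
If the inner sum is nonempty and $r$ is its last index, then the sum is at most $\lambda_{r+1}\le\varphi(s)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $t\ge1$ and $v\in\cT(x^t)$. The point $x^t+sv$ is feasible for small $s$ of either sign. The coefficient of $s^2$ in $F_{\lambda_t}(x^t+sv)$ is $\lambda_t\|v\|^2-\|E\tr v\|^2$, and local maximality makes it nonpositive. Hence
\begin{equation}\label{eq:stable}
\kappa(x^t)\ge\lambda_t\quad(1\le t\le T),\qquad\lambda_{t+1}\le\lambda_1+a\,\kappa(x^t)\quad(0\le t<T).
\end{equation}
Since $\lambda_T>2$, Lemma~\ref{lem:face}(ii) shows that $x^T$ is binary.

Because $F(x^t)\le F(x^0)$, inequality \eqref{eq:tele} bounds $u(x^t)$ by a weighted average of $u(x^0),\dots,u(x^{t-1})$. By induction, $u(x^t)\le u(x^0)$ for all $t$. By \eqref{eq:stable} and Lemma~\ref{lem:face}(iii), Lemma~\ref{lem:area} therefore applies with $\varphi(s)=\lambda_1+4a\delta_{\lfloor s\rfloor}$ for $s<u(x^0)$ and $\varphi(s)=0$ otherwise. Integrating gives the theorem.
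\end{proof}

\section{Proof of Theorem \ref{thm:smooth}}\label{app:smooth}

Let $K=E\tr P$, $\sigma=\tau\rho/\sqrt d$ and $b=\tau q=\tau q_0+\sigma g$. For $y=E\tr x$ we have $F(x)=2\langle b,y\rangle-\|y\|^2$. Thus $F^*=V(b)$, where
\[
V(b)=\max_{y\in K}\bigl(2\langle b,y\rangle-\|y\|^2\bigr).
\]
The following lemma allows approximate maximizers, which Appendix~\ref{app:time} needs.

\begin{lemma}\label{lem:noise}
Fix $\eta\ge0$. Let a point $y\in K$, a linear subspace $L$ and a radius $r>0$ depend on $g$, and possibly on further randomness. Suppose that always
\[
2\langle b,y\rangle-\|y\|^2\ge V(b)-\eta\qquad\text{and}\qquad y+\{z\in L:\|z\|\le r\}\subseteq K .
\]
Let $g'$ be an independent standard Gaussian vector, and let $\Pi$ be the orthogonal projection onto $L$. Then for every $t>0$,
\[
\Ex\Bigl[\|\Pi g'\|^2\,\one\{t\|\Pi g'\|\le r\}\Bigr]\le D+\eta/t^2 .
\]
\end{lemma}

\begin{proof}
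Let $G=\max_{y'\in K}\langle g,y'\rangle$, the sum of the $k$ largest values $\langle g,e_i\rangle$. For $s>0$, Jensen's inequality gives
\[
\exp(s\,\Ex G/k)\le\frac1k\sum_{i=1}^n\Ex\,e^{s\langle g,e_i\rangle}=\frac nk\,e^{s^2/2}.
\]
Optimizing $s$ yields $0\le\Ex G\le k\sqrt{2\ln(n/k)}$. Since $k/(k-1)\le2$ and $4\sqrt2<6$, we obtain $\Ex G/\sigma\le D$.

We bound $\Ex V(b+tg')$ from both sides. The vector $b+tg'$ has the law of $b+(\sigma'-\sigma)g$, where $\sigma'=\sqrt{\sigma^2+t^2}\le\sigma+t^2/(2\sigma)$. Therefore
\begin{equation}\label{eq:upper}
\Ex V(b+tg')\le\Ex V(b)+2(\sigma'-\sigma)\,\Ex G\le\Ex V(b)+t^2D .
\end{equation}
Now put $z=t\,\Pi g'\,\one\{t\|\Pi g'\|\le r\}$. Then $y+z\in K$ and $t\langle g',z\rangle=\|z\|^2$. Evaluating the objective at $y+z$ gives
\[
V(b+tg')\ge V(b)-\eta+2t\langle g',y\rangle+2\langle b-y,z\rangle+\|z\|^2 .
\]
The two inner products are odd in $g'$, so they have mean zero. Comparing with \eqref{eq:upper} gives $\Ex\|z\|^2\le t^2D+\eta$.
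\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:smooth}]
By strict concavity, $V(b)$ has a unique maximizer $y^*$. Let $L$ be parallel to the smallest face of $K$ containing $y^*$. Lemma~\ref{lem:noise} applies with $\eta=0$ and some $r>0$ depending on $g$. Letting $t\downarrow0$, monotone convergence gives $\Ex\dim L\le D$.

The maximizers of $F$ form the polytope $\{x\in P:E\tr x=y^*\}$. Since $x^0$ is an extreme point of it, $E\tr$ is injective on $\cT(x^0)$. Also $E\tr\cT(x^0)\subseteq L$, because $y^*\pm sE\tr v\in K$ for $v\in\cT(x^0)$ and small $s$. Lemma~\ref{lem:face}(i) now gives $u(x^0)\le\frac12\dim L$, so $\Ex\,u(x^0)\le D/2$. The bound on the loss follows from Theorem~\ref{thm:main} and the concavity of $W$.
\end{proof}

\section{Proof of Theorem \ref{thm:time}}\label{app:time}

We use the following result of \citet{brand}. Consider a feasible linear program with $N$ variables, $M$ independent equations, and a lower and an upper bound on each variable. Let $B$ bound the absolute values of the data and the ratios between the lengths of the variable ranges. In time $(NM+M^{2.5})\operatorname{polylog}(NB/\xi)$, a randomized algorithm finds, with high probability, a point that satisfies the bounds, violates each equation by at most $\xi$, and has objective value at most $\xi$ worse than the optimum.

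The function $F$ is $R$-Lipschitz on $P$ in the $\ell_1$ norm, where $R=\|w\|_\infty+2k$. In both query models, $\Ex R\le4\tau+2k$. For a large absolute constant $C$, set
\[
\zeta=\frac{\varepsilon}{Cn(\tau+k)},\qquad\eta=\frac{\zeta^3}{6d}.
\]

\textbf{Step 1: Solving the concave problem.} We use the sawtooth expansion of the square \citep{yarotsky}. For $z\in[0,1]$ and $z'=2\min\{z,1-z\}$,
\[
z(1-z)=\tfrac14z'+\tfrac14z'(1-z'),
\]
and the right side is increasing in $z'\in[0,1]$. Suppose that $z_0,\dots,z_H\in[0,1]$ satisfy
\begin{equation}\label{eq:saw}
z_l\le2z_{l-1},\qquad z_l\le2-2z_{l-1}\qquad(1\le l\le H).
\end{equation}
Iterating the identity gives $\sum_{l=1}^H4^{-l}z_l\le z_0(1-z_0)$. If each $z_l$ is as large as \eqref{eq:saw} permits, the difference is at most $4^{-H-1}$.

Introduce such variables $z_{j,l}$ for each embedding coordinate $j$, together with the equation $(E\tr x)_j=k(2z_{j,0}-1)$. Then $-(E\tr x)_j^2=4k^2z_{j,0}(1-z_{j,0})-k^2$. Consider the linear program that maximizes
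\[
w\tr x+\sum_{j=1}^d\Bigl(4k^2\sum_{l=1}^H4^{-l}z_{j,l}-k^2\Bigr)
\]
subject to these constraints and $x\in P$. Its objective never exceeds $F(x)$, and its optimum is at least $F^*-dk^24^{-H}$. With slack variables in $[0,2]$, it has $n+O(dH)$ variables and $O(dH)$ independent equations.

If the equations are violated by at most $\xi$, the same iteration shows that the objective exceeds $F(x)$ by $O(dk^2\xi)$ at most. Restoring $\one\tr x=k$ costs $O(R\xi)$. Thus a logarithmic $H$ and an inverse-polynomial $\xi$ give a point $\hat x\in P$ with $F(\hat x)\ge F^*-\eta$. We repeat $O(\log(1/\zeta))$ times and keep the best feasible point, or any point of $P$ if none is found. The failure probability is then at most $\zeta$, and the time is $\widetilde O(nd+d^{2.5})$. A failure costs at most $2kR$.

\textbf{Step 2: Removing nearly binary coordinates.} Let $J=\{i:\zeta\le\hat x_i\le1-\zeta\}$, and round all other coordinates to the nearest integer. The sum now required on $J$ is an integer within $n\zeta<1$ of $\sum_{i\in J}\hat x_i$, so it lies in $[0,|J|]$. We can therefore restore feasibility by changing only coordinates in $J$. This step costs at most $2n\zeta R$.

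\textbf{Step 3: Reducing the fractional support.} This step follows the batching idea of fast Carath\'eodory algorithms \citep{maalouf}. Let $A$ be the matrix whose $d+2$ rows are those of $E\tr$, $w\tr$ and $\one\tr$. Suppose that $x$ has $m>4(d+2)$ fractional coordinates. Form $2(d+2)$ disjoint groups of $h=\lfloor m/(2d+4)\rfloor\ge2$ of them.

For each group $Q$, let $v^Q$ be supported on $Q$ with $|v^Q_i|=\min\{x_i,1-x_i\}$. Choose its signs so that $\lfloor h/2\rfloor$ coordinates of $Q$ are binary in $x+v^Q$ and the others are binary in $x-v^Q$. Repeated Gaussian elimination finds, in $O(d^4)$ operations, a vertex of
\[
\Bigl\{t\in[-1,1]^{2d+4}:\ \sum_Qt_QAv^Q=0\Bigr\}.
\]
At least $d+2$ of its entries are $\pm1$. Replacing $x$ by $x+\sum_Qt_Qv^Q$ preserves feasibility and $F$, and makes at least $(d+2)\lfloor h/2\rfloor\ge m/8$ more coordinates binary. One round costs $O(md+d^4)$. Hence $O(nd+d^4\log n)$ operations leave at most $4(d+2)$ fractional coordinates.

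\textbf{Step 4: Raising the loading.} Run Algorithm~\ref{alg}, and call its iterates $x^0,x^1,\dots$. Exact eigenvectors are unnecessary. Take a unit vector $v\in\cT(x^t)$ with $\|E\tr v\|^2\le\kappa(x^t)+\zeta$, and set $\lambda_{t+1}=\max\{\lambda_t,\|E\tr v\|^2\}$, where $\lambda_0=0$. Then $F_{\lambda_{t+1}}$ is convex along $v$, so the better endpoint does not decrease it. The faces are nested, so $\kappa(x^t)$ is nondecreasing and
\begin{equation}\label{eq:approx}
\lambda_{t+1}\le\kappa(x^t)+\zeta .
\end{equation}
By Lemmas~\ref{lem:face} and~\ref{lem:area}, this step loses at most $4W(k)+k\zeta$. It has $O(d)$ iterations, each of cost $\widetilde O(d^3)$. The error terms of the four steps total $O(n\zeta R)$, whose expectation is at most $\varepsilon$ for large $C$. This proves the first claim.

\textbf{Perturbed queries.} Let $\cT_J$ be the space of zero-sum vectors supported on the set $J$ of Step~2. Consider the quadratic form $\|E\tr v\|^2$ on $\cT_J$. Let $\cT'$ be the span of its eigenvectors with eigenvalue at least $\zeta$, and put $p=\dim\cT'\le d$ and $L=E\tr\cT'$.

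Every $z\in L$ with $\|z\|\le\zeta^{3/2}$ equals $E\tr v$ for some $v\in\cT'$ with $\|v\|\le\zeta$, and then $\hat x+v\in P$. So Lemma~\ref{lem:noise} applies with $y=E\tr\hat x$, $r=\zeta^{3/2}$ and $t^2=\eta$. On the failure event of Step~1, we use $y=y^*$, $L=\{0\}$ and $p=0$ instead. Given $L$, the variable $X=\|\Pi g'\|^2$ is chi-squared with $p$ degrees of freedom. Since $r^2/t^2=6d$ and
\[
\Ex\bigl[X\,\one\{X\le6d\}\mid L\bigr]\ge p-\frac{p(p+2)}{6d}\ge\frac p2,
\]
the lemma gives $\Ex[p/2]\le D+1$.

Suppose that Step~1 succeeds. Every iterate of Step~4 has $\cT(x^t)\subseteq\cT_J$. If $u(x^t)>p/2$, then $\dim\cT(x^t)>p$. In that case $\cT(x^t)$ contains a nonzero vector orthogonal to $\cT'$, so $\kappa(x^t)<\zeta$. By \eqref{eq:approx}, Lemma~\ref{lem:area} applies with $\varphi(s)=\zeta+4\delta_{\lfloor s\rfloor}$ for $s<p/2$ and $\varphi(s)=2\zeta$ otherwise. Step~4 thus loses at most $4W(\min\{k,p/2\})+2k\zeta$. On the failure event, the total loss is at most $2kR$. The concavity of $W$ completes the proof. \qed

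\section{Proof of Theorem \ref{thm:hard}}\label{app:hard}

\textbf{A gap system.} Consider 3CNF formulas in which each clause has three distinct variables and each variable occurs in five clauses. There is a constant $\gamma_0>0$ such that it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a $\gamma_0$ fraction of the clauses \citep{feige}. Call these YES and NO instances, and let $\mu$ be the number of clauses.

For each clause with literals $\ell_1,\ell_2,\ell_3$, introduce binary variables $s,s'$ and the equation $\ell_1+\ell_2+\ell_3-s-s'=1$. This gives a system $A_0y=b_0$ with $\mu$ rows and at most $3\mu$ columns. Each column has squared norm at most $5$, and $\|b_0\|^2\le4\mu$. A YES instance has a binary solution. In a NO instance, $\|A_0y-b_0\|^2\ge\gamma_0\mu$ for every binary $y$.

\textbf{The corpus.} Choose $N$ polynomial in $\mu$ so that $k=6\mu N$ satisfies $k^\beta\ge2\mu$ and $S_k>0$. For $l=1,\dots,N$, put $s_l=\sqrt{\omega_{2\mu l}}/3$. Use $2N$ orthogonal coordinate blocks $(l,+)$ and $(l,-)$, each of dimension $\mu$. Let $\bar b$ equal $s_lb_0$ on both blocks with index $l$. Create the following signed vectors:
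\begin{itemize}
\item for each block $(l,\pm)$, the columns of $s_lA_0$, placed in that block and given its sign;
\item $k/2$ zero vectors of each sign.
\end{itemize}
For each such vector $v$, let $z=v-\bar b/k$. Since $\|v\|\le\sqrt5/3$ and $\|\bar b\|^2/k^2\le2/81$, we have $\|z\|<1$. Append one coordinate to obtain the unit vector
\[
\tilde e=\bigl(z,\ \pm\sqrt{1-\|z\|^2}\bigr),
\]
using the sign of $v$. Finally, let $q$ be a further coordinate vector, and take $e=\frac45q+\frac35\tilde e$ as the passage embedding. All passages have relevance $4/5$, and all cosine similarities are at least $7/25$. On $P$,
\begin{equation}\label{eq:hardF}
F(x)=\text{const}-\|y(x)\|^2,\qquad y(x)=\tfrac35\sum_ix_i\tilde e_i .
\end{equation}

\textbf{Widths.} Consider the affine space through $-\bar b/k$ spanned by the appended coordinate and the blocks with index less than $l$. It has dimension $1+2\mu(l-1)$, and every $\tilde e$ lies within squared distance $5s_l^2$ of it. Hence, for $2\mu(l-1)<j\le2\mu l$,
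\[
\delta_j\le\tfrac9{25}\cdot5s_l^2=\tfrac15\omega_{2\mu l}\le\tfrac15\omega_j .
\]
For $j>2\mu N$ we have $\delta_j=0$. So the instance obeys the profile.

\textbf{YES instances.} In every block, select the columns given by one fixed binary solution. This selects the same number of passages of each sign, at most $3\mu N=k/2$. Complete the selection with equally many zero vectors of each sign. The vectors $z$ sum to zero. The appended coordinates cancel in pairs, because corresponding vectors of opposite sign have the same $\|z\|$. Thus $y(x)=0$.

\textbf{NO instances.} For any selection of $k$ passages, the sum of the vectors $z$ equals $s_l(A_0y-b_0)$ on each block $(l,\pm)$, for some binary $y$ depending on the block. Therefore
\begin{equation}\label{eq:no}
\|y(x)\|^2\ge\frac9{25}\sum_{l=1}^N2\gamma_0\mu s_l^2=\frac{\gamma_0}{25}\sum_{l=1}^N2\mu\,\omega_{2\mu l}\ge\frac{\gamma_0}{25}\sum_{j=2\mu}^{2\mu+k/3-1}\omega_j\ge\frac{\gamma_0}{75}S_k .
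\end{equation}
The last step holds because these are the $k/3$ largest terms among $\omega_{2\mu},\dots,\omega_{k-1}$, and $2\mu\le k^\beta$.

\textbf{Rational data.} Using stereographic projection, replace each $\tilde e$ by a nearby rational unit vector supported on the appended coordinate and the blocks with $s_l>0$. If there are $N'$ such indices $l$, then $\delta_j$ remains zero for $j>2\mu N'$. For smaller $j$ we have $\omega_j>0$, and the width bound has a factor $5$ to spare. Polynomially many bits therefore suffice to preserve the profile and the positive similarities, while changing every $\|y(x)\|^2$ by at most $\gamma_0S_k/1000$. An algorithm with loss at most $\gamma S_k$, where $\gamma=\gamma_0/200$, then returns a point with $\|y(x)\|^2<\gamma_0S_k/100$ exactly on the YES instances. \qed

\section{Proof of Corollary \ref{cor:power}}\label{app:power}

The concave problem can be solved exactly in polynomial time \citep{kozlov}. Step~4 of Appendix~\ref{app:time} can be run from its solution for at most $n$ iterations. We scale each direction to an integer vector with polynomially many bits. Each iteration multiplies the common denominator of $x$ by one entry of that vector, so the procedure is deterministic and polynomial in the bit model. For $\alpha\le1$, its loss is $O(1+\sum_{1\le j<k}j^{-\alpha})$. The matching lower bound is Theorem~\ref{thm:hard} with $\beta=1/2$ and with $\omega_j$ equal to $j^{-\alpha}$ rounded down to a power of two.

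Now let $\alpha>1$ and fix $\varepsilon>0$. Since $\sum_jj^{-\alpha}$ converges, there is $\eta>0$ such that
\[
2\eta^2+\sum_{j\ge1}\min\{4j^{-\alpha},2\eta^2\}\le\varepsilon/2 .
\]
Choose a maximal $\eta$-separated set of passages, and use it to partition the corpus into clusters of diameter at most $2\eta$. Fix an integer $r$ with $r^{-\alpha}\le\eta^2/16$. The projections of the chosen passages onto a best affine space of dimension at most $r$ are $\eta/2$-separated and lie in a unit ball. So there are at most $M=(1+4/\eta)^r$ clusters, and $M$ is a constant.

Enumerate the at most $(k+1)^M$ ways to prescribe how many passages come from each cluster. Each choice defines a partition matroid, on which we run the procedure above, with directions that sum to zero in each cluster. Its edges exchange passages within a cluster, so $\kappa(x)\le2\eta^2$ at every non-binary point. Lemma~\ref{lem:area}, with $\varphi(s)=\zeta+\min\{4\delta_{\lfloor s\rfloor},2\eta^2\}$ and $\zeta=\varepsilon/(2k)$, bounds the loss within that matroid by $\varepsilon$. One of the matroids contains an optimal set, so the best output has loss at most $\varepsilon$. \qed

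\section{Proof of Theorem \ref{thm:smoothhard}}\label{app:smoothhard}

Use the corpus of Appendix~\ref{app:hard} with $N=1$ and all $\omega_j=1$, and let $q_0$ be its query. Then $k=6\mu$. Put $\gamma'=\gamma_0/100$. The first two steps of \eqref{eq:no} give $\|y(x)\|^2\ge\gamma_0k/75$ in a NO instance. After a sufficiently fine rational approximation, every feasible binary $x$ has $\|y(x)\|^2\ge\gamma'k$ in a NO instance, and some feasible binary $x^\circ$ has $\|y(x^\circ)\|^2\le\gamma'k/100$ in a YES instance.

Pad the embeddings with zeros to dimension $d=Ck^2$. Choose the integer $C=C(\theta,\rho)$ so that $\sigma^2=\tau^2\rho^2/d\le\gamma'/100$, and put $c=\gamma'/(100\sqrt C)$. The vectors $y(x)$ lie in a coordinate space of dimension $2\mu+1\le k$, and all passages agree outside that space. Let $\bar g$ be the projection of the noise $g$ onto it. Under \eqref{eq:noise},
\[
F(x)=\text{const}(g)-\|y(x)-\sigma\bar g\|^2,\qquad\Ex\|\sigma\bar g\|^2\le\gamma'k/100 .
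\]
Suppose that an algorithm returns $x$ with expected loss at most $c\sqrt d=\gamma'k/100$. In a YES instance, comparison with $x^\circ$ gives $\Ex\|y(x)-\sigma\bar g\|^2\le3\gamma'k/100$. Hence
\[
\Ex\|y(x)\|^2\le2\,\Ex\|y(x)-\sigma\bar g\|^2+2\,\Ex\|\sigma\bar g\|^2\le8\gamma'k/100 .
\]
By Markov's inequality, $\|y(x)\|^2<\gamma'k$ with probability at least $0.92$. This event is impossible in a NO instance. The required bits of the query can be sampled in polynomial time with negligible statistical error, so $\mathrm{NP}=\mathrm{RP}$. \qed

\section{Proof of Theorem \ref{thm:instance}}\label{app:instance}

We show that $u(x)>s\ge0$ implies $\kappa(x)\le2\Gamma/r$, where $r=\lfloor s\rfloor+1\le k$. The point $x$ has at least two fractional coordinates, and it has more than $4s$ of them. So it has at least $2r$.

Let $z\in P$ equal $1/2$ on $2r$ of these coordinates, $1$ on $k-r$ other coordinates, and $0$ elsewhere. This is possible because $n\ge2k$. For $M>0$, consider the relevance vector $w=2EE\tr z+M(2z-\one)$. For this $w$ and every $x'\in P$,
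\[
F(z)-F(x')=\|E\tr(x'-z)\|^2+M(2z-\one)\tr(z-x').
\]
Both terms on the right are nonnegative, so $F^*=F(z)$.

Let $x'$ be binary. If it differs from $z$ on a binary coordinate of $z$, the second term is at least $M$. Otherwise $x'-z$ lies in $\cT(x)$ and has squared norm $r/2$, so the first term is at least $\kappa(x)r/2$. Taking $M$ large gives $\Gamma\ge\kappa(x)r/2$, as claimed.

By \eqref{eq:stable}, Lemma~\ref{lem:area} now applies to any loading path with $\varphi(s)=\lambda_1+2a\Gamma/(\lfloor s\rfloor+1)$. Its integral over $[0,k)$ is at most $\lambda_1k+2a(1+\ln k)\Gamma$. \qed

\end{document}
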